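# A Critical Discount Factor for Stabilizing Sparse Online Gaussian Process Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Limits are established on how far the noise parameter of a Gaussian Process (GP) can stabilize Online GPQ, the sparse GP Q-learning algorithm of Chowdhary et al. Take the Gaussian kernel, any discount factor $\gamma>1/2$, any positive noise parameter, any sparsification tolerance in $(0,1)$, and any finite budget of at least two bases. For each such choice, a finite ergodic Markov chain with constant reward is constructed on which the estimates diverge exponentially along every sample path. The chain has one action, so the failure is on-policy. The threshold cannot be lowered: for $\gamma<1/2$, with greedy actions and bounded rewards, an explicit noise level bounds the time average of the squared regression targets. Without deletion of bases, the worst-case growth on one-action problems above the threshold is polynomial, with degree linear in the number of bases. With an unlimited budget, the algorithm diverges almost surely on a countable ergodic chain.

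## 1 Introduction

Reinforcement learning (RL) with function approximation can diverge, so it matters which design parameters prevent this. For a Gaussian Process (GP) model of the Q-function, Chowdhary et al. [4] proposed the noise variance $\omega_n^2$ for this role. Their sufficient value for batch learning depends on the kernel and the sparsification tolerance, but not on the discount factor $\gamma$.

The algorithm in their experiments is Online GPQ, which uses each transition once, admits bases by a linear independence test, and deletes a basis whenever a budget is exceeded. Its analysis in [4] gives a sufficient condition for convergence with a fixed set of bases, provides no rate, and leaves deletion aside. It is natural to ask whether a large enough $\omega_n^2$ also protects this algorithm, at least when the data are on-policy.

This paper shows that the answer changes at $\gamma=1/2$. The lower bounds below use the Radial Basis Function (RBF) kernel, a single action, and a reward of 1 at every step. They hold for every $\omega_n^2>0$ and every tolerance in $(0,1)$, with the chain chosen after these parameters.

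- For $\gamma<1/2$, greedy actions and bounded rewards, an explicit $\omega_n^2$ that does not depend on the environment keeps the mean square of the targets bounded (Theorem 1).
- For $\gamma>1/2$ and any finite budget $B\ge2$, Online GPQ diverges exponentially on a finite ergodic chain (Theorem 2). This is the main result.
- For $\gamma>1/2$ with $D$ bases and no deletion, the targets can reach order $T^{(D-1)(\gamma-1/2)}$ within $T$ steps. An upper bound nearly matches the dependence on $D$ when the tolerance is small relative to $\omega_n^2$ (Theorem 3).
- For $\gamma>1/2$ and an unlimited budget, the targets almost surely exceed every power of $t$ infinitely often on a countable ergodic chain (Theorem 4).

## 2 Background

### 2.1 Reinforcement Learning

Consider a Markov Decision Process (MDP) with finitely many actions and discount factor $\gamma\in[0,1)$. At time $t$ the agent occupies the state-action pair $z_t=(s_t,a_t)$, receives $r_t$, and moves to $s_{t+1}$. Its estimate after $t$ steps is $Q_t$. Actions are *greedy* if $a_t$ maximizes $Q_{t-1}(s_t,\cdot)$.

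A *chain* is an MDP with one action and a prescribed initial state. All policies coincide on a chain, and we omit the action from the notation. A chain is *ergodic* if it is irreducible, aperiodic and positive recurrent. If the reward is a constant $r$, then $Q^*\equiv r/(1-\gamma)$.

### 2.2 Related Work

Baird's counterexample [1] relies on off-policy sampling. Tsitsiklis and Van Roy [12] proved on-policy convergence of temporal difference learning with fixed linear features, and gave an on-policy counterexample with a specially designed nonlinear approximator. With its bases frozen, Online GPQ is a weighted form of the fixed point Kalman filter, whose convergence on ergodic chains was studied by Choi and Van Roy [3]. Our divergent examples use a standard kernel and the bases that the algorithm itself selects.

The closest negative result is due to Grande, Walsh and How [8]. They showed that model-free GP learning can take exponentially many steps because the GP variance decays too quickly. The underlying $t^{\gamma-1}$ decay of the error is known from Q-learning with step size $1/t$, as is the resulting change in convergence rate at $\gamma=1/2$ [6, 7, 11]. We use this decay as an ingredient. Those results concern slow convergence, whereas the errors here grow without bound at a fixed $\gamma$. The recent convergence theorem of Bloor et al. [2] treats a finite-horizon method that recomputes its targets, under a Bellman completeness assumption, and does not cover Online GPQ.

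The factor 2 behind Theorem 1 is the worst-case energy gain of recursive least squares prediction; see Hassibi and Kailath [9]. A related constant $1/2$ appears in Ljung's positive real condition [10]. Theorem 1 adapts this style of argument to sparsification and deletion.

### 2.3 Sparse Gaussian Processes

Let $k$ be a kernel with $k(z,z)\le1$, reproducing kernel Hilbert space $H$, and feature map $\phi(z)=k(\cdot,z)$. The RBF kernel is $k(s,s')=\exp(-(s-s')^2/2)$ on $\mathbb R$. Other bandwidths follow by rescaling the states. Throughout, $\lambda=\omega_n^2>0$ and $\beta_{tol}\in(0,1)$.

The algorithm stores a dictionary $Z$ with kernel matrix $K$. Let $U$ be the span of $\phi(Z)$ and $\Pi$ the orthogonal projection onto the current $U$. It also stores a mean $Q\in U$ and a covariance operator $P$ on $U$ with $0\prec P\preceq I$. Initially $Z=\emptyset$ and $Q=0$.

**Algorithm 1** (Online GPQ, step $t$)

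1. Set $y_t=r_t+\gamma\max_bQ(s_{t+1},b)$ and $\delta_t=y_t-Q(z_t)$.
2. *Admission.* If $\|\phi(z_t)-\Pi\phi(z_t)\|_H^2>\beta_{tol}$, add $z_t$ to $Z$ and extend $P$ by the identity on the new orthogonal direction.
3. *Update.* With $\psi_t=\Pi\phi(z_t)$, $\lambda_t=\lambda+\|\phi(z_t)-\psi_t\|_H^2$ and $v_t=\langle\psi_t,P\psi_t\rangle$, set
$$Q\leftarrow Q+\frac{\delta_t\,P\psi_t}{\lambda_t+v_t},\qquad P\leftarrow P-\frac{P\psi_t\otimes P\psi_t}{\lambda_t+v_t}.$$
4. *Deletion.* If $|Z|>B$, write $Q=\sum_z\alpha_z\phi(z)$ and remove a point of least score $|\alpha_z|/(K^{-1})_{zz}$. Set $Q\leftarrow\Pi Q$ and $P\leftarrow\Pi P\Pi$.

This is Algorithm 2 of [4], with the updates of Csató and Opper [5] written in operator form. Note that $\lambda\le\lambda_t\le\lambda_t+v_t\le\lambda+1$. Appendix A verifies the following two facts.

**(F1) Energy.** The quantity $V=\langle Q,P^{-1}Q\rangle$ is at least $\|Q\|_H^2$. Admission preserves it, deletion does not increase it, and the update adds
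$$\frac{y_t^2}{\lambda_t}-\frac{\delta_t^2}{\lambda_t+v_t}.\tag{1}$$
The update also adds $\psi_t\otimes\psi_t/\lambda_t$ to $P^{-1}$, so the new $P$ is at least $\lambda/(\lambda+1)$ times the old one.

**(F2) Continuity.** Describe the GP by $m=(Q(z))_{z\in Z}$ and $\Sigma=(\langle\phi(z),P\phi(z')\rangle)_{z,z'\in Z}$. With the admission and deletion decisions held fixed, a step is continuous in $m$, $\Sigma$, the reward and the kernel values, wherever the kernel matrices are invertible. So are the quantities on which those decisions are based. On a chain, multiplying $m$ and the rewards by a nonzero number multiplies all later means by that number and changes nothing else.

## 3 Online GPQ Below the Threshold

We first show that regularization works for small discount factors. Let $J=1$ if $B=\infty$, and $J=1+\beta_{tol}^{-(B+1)/2}$ otherwise.

**Theorem 1.** *Let $\gamma<1/2$ and $\lambda\ge2J/(1-2\gamma)$. For any kernel with $k(z,z)\le1$, any trajectory with greedy actions, and every $T$,*
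$$\sum_{t\le T}y_t^2\le\frac4{(1-2\gamma)^2}\sum_{t\le T}r_t^2.$$

*Proof.* We first show that
$$\|Q_t-Q_{t-1}\|_H\le J|\delta_t|/\lambda.\tag{2}$$
The update moves $Q$ by at most $|\delta_t|/\lambda$. If a deletion follows, then $z_t$ has just been admitted. Its coefficient is $\delta_t/(\lambda+v_t)$, so its score is at most $|\delta_t|/\lambda$. Deleting $z$ moves $Q$ by the score of $z$ times $\sqrt{(K^{-1})_{zz}}$. Gram–Schmidt in order of admission gives $\det K\ge\beta_{tol}^{B+1}$, and all principal minors are at most 1. Hence $(K^{-1})_{zz}\le\beta_{tol}^{-(B+1)}$, which proves (2).

Let $\varepsilon=1/\lambda\le1/2$, $p_t=Q_{t-1}(z_t)$ and $q_t=\max_bQ_{t-1}(s_{t+1},b)$. Write $|\cdot|_2$ for the Euclidean norm over $t\le T$. Summing (1) gives
$$V_T+\frac{|\delta|_2^2}{\lambda+1}\le\frac{|y|_2^2}{\lambda}.$$
Thus $|\delta|_2\le\sqrt{1+\varepsilon}\,|y|_2$ and $p_{T+1}^2\le V_T\le\varepsilon|y|_2^2$. Since $p=y-\delta$,
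$$\sum_{t\le T+1}p_t^2\le\big[(1+\sqrt{1+\varepsilon})^2+\varepsilon\big]|y|_2^2\le(4+3\varepsilon)|y|_2^2.$$
Greedy selection and (2) give $|q_t-p_{t+1}|\le J\varepsilon|\delta_t|$. Therefore
$$|q|_2\le\big(\sqrt{4+3\varepsilon}+J\varepsilon\sqrt{1+\varepsilon}\big)|y|_2\le(2+2J\varepsilon)|y|_2.$$
Now $y=r+\gamma q$ yields $(1-2\gamma-J\varepsilon)|y|_2\le|r|_2$, and $J\varepsilon\le(1-2\gamma)/2$. □

## 4 Online GPQ Above the Threshold

In this section $\gamma\in(1/2,1)$. Except in Theorem 3(b), the kernel is the RBF kernel and the reward is constant. The error $e=Q-Q^*$ then evolves linearly between deletions, because $\delta_t=\gamma e(s_{t+1})-e(s_t)$. We use the norm $\|e\|=\sup|e|+\sup|e'|$, which is at most $2\|\cdot\|_H$ on $H$.

### 4.1 Amplifying the Error

Suppose the agent spends $N$ steps at $x$ and then $N$ steps at $x+N^{-1/2}$. Its targets are still drifting toward $Q^*$, so the two groups of targets differ by order $N^{\gamma-1}$. The GP explains this change over time as a slope in space, of order $N^{\gamma-1}/N^{-1/2}$, and extrapolates that slope to other states. The next lemma makes this precise.

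Let $h=N^{-1/2}$. A *dwell* at $x$ consists of the following transitions, in order:

- $N$ or $N+1$ transitions $x\to x$;
- one transition $x\to x+h$;
- $N$ transitions $x+h\to x+h$;
- one transition from $x+h$ to any state.

**Lemma 1.** *Fix $\theta>0$ and a dictionary containing $x$. Suppose that before a dwell at $x$ we have $0\preceq P\preceq I$, $v=\langle\phi(x),P\phi(x)\rangle\ge\theta$ and $|e(x)|\ge\theta\|e\|>0$. Define*
$$\bar P=P-\frac{P\phi(x)\otimes P\phi(x)}v,\qquad\xi=\Pi\phi'(x),\qquad g=\bar P\xi.$$
*For $N>1/\beta_{tol}$ the dwell leaves the dictionary unchanged. It ends with*
$$e^+=-N^{\gamma-1/2}e(x)\big(\chi g+o(1)\big),\qquad P^+=\bar P-\frac{g\otimes g}{2\lambda+\langle\xi,g\rangle}+o(1).$$
*Here $\chi$ lies between positive constants depending only on $\gamma,\lambda,\theta$. The $o(1)$ terms tend to zero in norm as $N\to\infty$, uniformly over such $(e,P)$.*

The proof is in Appendix B.1.

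### 4.2 Learning with a Finite Budget

A dwell removes almost all the variance at $x$, so Lemma 1 cannot be applied there again with the same $\theta$. Deleting $x$ and later readmitting it restores that variance. The following construction makes the algorithm's own deletion rule do this forever.

**Theorem 2.** *For the RBF kernel and any $\gamma\in(1/2,1)$, $\lambda>0$, $\beta_{tol}\in(0,1)$ and finite $B\ge2$, there are a finite ergodic chain with reward 1 and a constant $c>0$ such that, on every sample path and for all large $t$,*
$$\max_{s}|Q_t(s)|\ge\exp(ct)\qquad\text{and}\qquad\sum_{i\le t}y_i^2\ge\exp(ct).$$
*The maximum is over the states of the chain.*

*Proof.* We describe a periodic route and turn it into a chain at the end. Four parameters are fixed in the order $\eta,L,N,\zeta$.

Take the sites $x_0=0$, $x_1=L$, $x_2=2L$, and $3(B-2)$ further sites $5L,6L,\dots$. Partition them into groups $G_0,G_1,G_2$ of size $B-1$ with $x_i\in G_i$, reading indices modulo 3. Then $x_{i+1}$ is within $2L$ of $x_i$, and all other members of $G_{i+1}$ are at least $3L$ from $x_i$.

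Write $G_{i+1}=\{w_1,\dots,w_{B-1}\}$. Round $i$ consists of the *refill*
$$w_1\to x_i\to w_2\to x_i\to\cdots\to w_{B-1}\to x_i\to x_i,$$
followed by a dwell at $x_i$ that exits to the first site of round $i+1$.

Let $v_0=\lambda/(1+\lambda)$. Let $\Sigma_i^*$ be the diagonal matrix indexed by $\{x_{i-1}\}\cup G_i$, with entry $0$ at $x_{i-1}$ and $v_0$ on $G_i$. Call the GP *$\eta$-ready* for round $i$ if $Z=\{x_{i-1}\}\cup G_i$ and, with $M=Q(x_i)$,
$$|1/M|\le\eta,\qquad|Q(z)/M|\le\eta\ \ (z\in Z\setminus\{x_i\}),\qquad\|\Sigma-\Sigma_i^*\|_{\max}\le\eta.$$
By (F2) we may divide the mean and the reward by $M$. Allowing the normalized reward to take any value in $[-\eta,\eta]$, including zero, makes the set of normalized ready states compact.

*Step 1: the refill.* First replace the kernel matrix of all the sites by the identity, which is its limit as $L\to\infty$. Every site outside the dictionary is then admitted when visited, and the score of $z$ is $|m(z)|$.

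Consider $\eta=0$. The reward is zero, $m$ is the indicator of $x_i$, and $\Sigma=\Sigma_i^*$. Each update affects only the site being left. The transition $w_j\to x_i$ admits $w_j$ and gives it the value $\gamma m(x_i)/(1+\lambda)$ and the variance $v_0$. Each transition out of $x_i$ multiplies its value and its variance by positive factors.

The $B-1$ old sites other than $x_i$ keep the value zero, so their scores are strictly below all the others. The $B-1$ deletions therefore remove exactly these sites.

Apply (F2) to each of the finitely many orders in which the old sites could be removed. We obtain $\eta,c_0\in(0,1)$ such that, from every $\eta$-ready state, the score comparisons remain strict and the refill ends with
$$Z=\{x_i\}\cup G_{i+1},\quad|e(x_i)|>c_0|M|,\quad\Sigma_{x_ix_i}>c_0,\quad\max_z|m(z)|<|M|/c_0.\tag{3}$$
Moreover,
$$\Sigma\text{ is diagonal, with entries }v_0\text{ on }G_{i+1}.\tag{4}$$
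Property (4) holds exactly even for $\eta>0$. With the identity kernel matrix, a newly admitted site is uncorrelated with all others and remains so.

Round 0 starts instead from the empty dictionary. Its refill deletes nothing. Each new value is a convex combination of an old value and a target, so all values stay in $[0,Q^*)$. After decreasing $c_0$, both (3) and (4) hold for this round with the convention $M=1$.

Now fix $\eta$ and $c_0$ and return to the RBF kernel. By compactness and (F2), for large $L$ the decisions remain strict and (3) holds. Property (4) holds up to an error that tends to zero uniformly as $L\to\infty$.

*Step 2: the dwell.* Since $\|Q\|_H^2=m^TK^{-1}m$ and $|M|\ge1$, (3) gives $\|e\|=O(|M|)$. Lemma 1 therefore applies with one $\theta$ for all the states in question.

Let $\bar\Sigma$ be the matrix that represents $\bar P$ as in (F2). The vector of values of $g$ on $Z$ is
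$$\mathbf g=\bar\Sigma K^{-1}d,\qquad d_z=(z-x_i)\exp(-(z-x_i)^2/2).$$
As $L\to\infty$, we have $K\to I$ and $d\to0$, and $d/d_{x_{i+1}}$ tends to the indicator of $x_{i+1}$. By (3) and (4), $\bar\Sigma\to\Sigma_{i+1}^*$ uniformly. We can thus fix $L$ so that
$$|g(x_{i+1})|\ge\tfrac12v_0|d_{x_{i+1}}|>0,\qquad|g(z)|\le\tfrac\eta4|g(x_{i+1})|\quad(z\in Z\setminus\{x_{i+1}\}),$$
$$\|\bar\Sigma-\Sigma_{i+1}^*\|_{\max}+\|\mathbf g\mathbf g^T\|_{\max}/(2\lambda)\le\eta/4.$$
Since $N^{\gamma-1/2}\to\infty$, Lemma 1 lets us fix $N>1/\beta_{tol}$ so that the round always ends $(\eta/2)$-ready for round $i+1$, with $|M|$ at least tripled.

*Step 3: the chain.* List the states of rounds 0, 1 and 2 in order, with repetitions, using the longer dwell each time. Move each entry by at most $\zeta$ so that all entries become distinct, and join them in a cycle. At the first state of one dwell, let the chain skip the next state with probability $1/2$. The chain is irreducible and has cycles whose lengths differ by one, so it is ergodic. Start it at the beginning of round 0.

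Extend the definition of readiness to dictionaries made of displaced copies of the sites. A round has a bounded number of steps, and the normalized states form a compact set. Every decision above is strict, apart from the order of removal of the old sites, and all such orders were covered. By (F2), for small $\zeta$ every round turns an $\eta$-ready state, or the initial state, into an $\eta$-ready state and at least doubles $|M|$.

Hence $|M|\ge2^j$ after $j$ rounds. In a ready state $\|Q\|_H=O(|M|)$, so for small $\zeta$ the next target has magnitude at least $\gamma|M|/2-1$. Rounds have bounded length, which gives the bound on the targets.

Finally, every step satisfies $\|Q_t\|_H\le(1+2/\lambda)\|Q_{t-1}\|_H+1/\lambda$. Applying this from time $t$ to the end of the current round shows that $\|Q_t\|_H$ is exponentially large at all large times. Since $K$ is close to $I$ and the dictionary consists of states of the chain, the same holds for $\max_s|Q_t(s)|$. □

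For comparison, the non-sparse batch algorithm of [4] converges on any finite trajectory of any chain once $\lambda\ge1$, by the usual on-policy argument [12]. Let $\|u\|_*^2=\lambda\|u\|_H^2+\sum_{t\le T}u(s_t)^2$. The GP fit $u$ to targets $y$ satisfies $\|u\|_*\le|y|_2$, and every $u\in H$ satisfies $\sum_{t\le T}u(s_{t+1})^2\le\|u\|_*^2$. The batch iteration is therefore a $\gamma$-contraction in $\|\cdot\|_*$.

### 4.3 Learning without Deletion

Without deletion, each additional basis permits one more amplification.

**Theorem 3.** *Let $\gamma\in(1/2,1)$, $\lambda>0$, $\beta_{tol}\in(0,1)$ and $2\le D\le B$, with $D$ finite.*

*(a) For the RBF kernel, let $x_1<\dots<x_D$ be any points, each of which passes the admission test against its predecessors. There is $c>0$ such that, for every large $T$, some deterministic cycle with reward 1 and at most $T$ states, all near these points, admits exactly $D$ bases and has*
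$$\max_{t\le T}|y_t|\ge c\,T^{(D-1)(\gamma-1/2)}.$$

*(b) For any kernel with $k(z,z)\le1$, consider a trajectory of a chain with $|r_t|\le1$ on which at most $D$ points are ever admitted. Then, with $C=C(\gamma,\lambda,D)$,*
$$\max_{t\le T}|y_t|\le C\,T^{\,1+D(\gamma-1/2+\beta_{tol}/(2\lambda))}.$$

*Proof.* Part (b) is proved in Appendix B.2. For (a), let $f_1,\dots,f_D$ be the Gram–Schmidt orthonormalization of $\phi(x_1),\dots,\phi(x_D)$.

The function $f_j$ is $\exp(-s^2/2)$ times a nonzero combination of $j$ real exponentials. By Rolle's theorem it has at most $j-1$ zeros, counted with multiplicity. It vanishes at $x_1,\dots,x_{j-1}$, so these zeros are simple and there are no others. Consequently
$$f_j(x_j)>0,\qquad f_j(x_{j+1})>0,\qquad f_{j+1}'(x_j)\ne0.\tag{5}$$

For $j=1,\dots,D-1$, let round $j$ be $x_{j+1}\to x_j\to x_j$ followed by a dwell at $x_j$. Each dwell exits to the start of the next round, and the last exits to $x_D$. We claim that after round $j$, as $N\to\infty$,
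$$e=M_j(f_{j+1}+o(1)),\qquad P=\varrho_j\,f_{j+1}\otimes f_{j+1}+o(1),\tag{6}$$
with $|M_j|N^{-j(\gamma-1/2)}$ and $\varrho_j$ bounded away from zero.

We first check that $|e(x_j)|/\|e\|$ is bounded below before the dwell. For $j=1$, the first transition gives $Q(x_1)=k(x_1,x_2)/(1+\lambda)<Q^*$. For $j\ge2$, put $a=f_j(x_j)$, $b=f_j(x_{j+1})$ and $w=f_{j+1}(x_{j+1})$. By (6) for round $j-1$, the first transition gives
$$\frac{e(x_j)}{M_{j-1}}=a\,\frac{\lambda+w^2+\gamma\varrho_{j-1}ab}{\lambda+w^2+\varrho_{j-1}b^2}+o(1),$$
which is bounded below by (5). The second transition multiplies $e(x_j)$ by a factor in $[\gamma,1]$. Throughout these two steps $\|e\|=O(|M_{j-1}|)$, where $M_0=1$.

Before the dwell, $P$ is, up to $o(1)$, supported on the plane spanned by $f_j$ and $f_{j+1}$, and bounded below there by (F1). The component of $\phi(x_j)$ in this plane is a nonzero multiple of $f_j$. So Lemma 1 applies, and $\bar P=\varrho f_{j+1}\otimes f_{j+1}+o(1)$ with $\varrho$ bounded below. It follows that
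$$g=\varrho f_{j+1}'(x_j)f_{j+1}+o(1),\qquad\varrho_j=\frac{2\lambda\varrho}{2\lambda+\varrho f_{j+1}'(x_j)^2}.$$
Together with (5), this proves (6).

Append one transition $x_D\to x_D$. Its target has magnitude at least a constant times $N^{(D-1)(\gamma-1/2)}$. Take $N=\lfloor T/(3D)\rfloor$. All admission tests are strict, so by (F2) we may perturb the states to be distinct and close the path into a cycle. No further point is admitted, because every state is close to a dictionary point. □

Part (b) shows that the exponential growth in Theorem 2 requires deletion. Removing the budget does not restore stability on infinite state spaces, however.

**Theorem 4.** *For the RBF kernel, $B=\infty$, and any $\gamma\in(1/2,1)$, $\lambda>0$ and $\beta_{tol}\in(0,1)$, there is an ergodic chain on a countable subset of $\mathbb R$, with reward 1, on which almost surely $\limsup_t|y_t|/t^n=\infty$ for every $n$.*

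*Proof.* Apply the construction of Theorem 3(a) with widely spaced points and large $D$. For each $j\ge1$, it gives a path of $T_j$ distinct states on which the algorithm, started from the prior, produces a target exceeding $T_j^{5j}$ in magnitude. All admission tests are strict. We may require $T_j\ge2^j$ and $T_{j+1}\ge T_j^2$.

Place a hub at 0. From the hub, the chain enters a translate of path $j$ with probability $T_j^{-3}$, follows it, and returns. With the remaining probability it stays at the hub. The mean return time is $1+\sum_jT_j^{-2}$, so the chain is ergodic.

Let $E_j$ be the event that path $j$ is entered within the first $jT_j^3$ visits to the hub, and before any later path. Then
$$\Pr(E_j^c)\le\exp(-j)+T_j^3\sum_{i>j}T_i^{-3}\le\exp(-j)+2T_j^{-3},$$
which is summable. On $E_j$, the first traversal of path $j$ ends by time $jT_j^3(T_j+1)\le T_j^5$.

Choose the translations inductively. On $E_j$, only finitely many histories can precede the first entry into path $j$, and they involve only the hub and earlier paths. As path $j$ is moved to infinity, its kernel values with those states tend to zero. By (F2), the targets on its first traversal tend to those obtained from the prior. A sufficiently distant translate therefore preserves the large target for all these histories.

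By the Borel–Cantelli lemma, almost surely for all large $j$ there is a time $t\le T_j^5$ with $|y_t|>T_j^{5j}$. □

Since actions on a chain are always greedy, Theorems 1, 2 and 4 combine as follows.

**Corollary 1.** *Fix the RBF kernel, $\beta_{tol}\in(0,1)$, $2\le B\le\infty$ and $\gamma\ne1/2$. A single value of $\omega_n^2>0$ that makes $\sup_TT^{-1}\sum_{t\le T}y_t^2$ almost surely finite on every ergodic chain with bounded rewards exists if and only if $\gamma<1/2$.*

## 5 Conclusions

The batch principle of [4], that a noise parameter chosen from the kernel and the tolerance prevents divergence, does not extend to Online GPQ for any $\gamma>1/2$. With the RBF kernel it fails even on-policy and with a constant reward. Old targets produce the amplification, and budgeted deletion allows it to recur on a finite chain.

These examples do not contradict the conditional, fixed-basis convergence theorem of [4]. The chains are long and depend on the algorithm's parameters, so they describe worst-case behavior. Theorem 1 gives boundedness rather than convergence, and does not cover exploratory actions. The cases $\gamma=1/2$ and $B=1$, and the optimistic variant of GPQ, are not settled here.

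## Appendices

## A Sequential GP Updates

Let $\Phi$ map a coefficient vector $\alpha$ to $\sum_z\alpha_z\phi(z)$, and let $\mathbf k=\mathbf k(Z,z_t)$. The parameters $(\alpha,C)$ of [4, 5] correspond to $Q=\Phi\alpha$ and $P=I+\Phi C\Phi^*$. Then
$$P\psi_t=\Phi(C\mathbf k+K^{-1}\mathbf k),\qquad\lambda_t+v_t=\omega_n^2+k(z_t,z_t)+\mathbf k^TC\mathbf k,$$
which are the update direction and denominator used there. Deletion in [5] replaces the removed feature by its projection onto the remaining ones, which gives line 4. The additional decaying step size in Appendix C.2 of [4] is not part of their Algorithm 2 and is not used here.

**Proof of (F1).** The Sherman–Morrison formula gives
$$P_+^{-1}=P^{-1}+\psi_t\otimes\psi_t/\lambda_t,\qquad P_+^{-1}Q_+=P^{-1}Q+y_t\psi_t/\lambda_t.$$
Pairing the second identity with $Q_+$ gives (1). Since $P\preceq I$, we have $V\ge\|Q\|_H^2$ and $P_+^{-1}\preceq(1+1/\lambda)P^{-1}$. Admission adds an orthogonal block in which $Q$ has no component. Finally,
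$$V=\sup_{u\in U}\big(2\langle u,Q\rangle-\langle u,Pu\rangle\big),$$
and deletion restricts this supremum to a subspace. □

**Proof of (F2).** For a point $z$, put $\mathbf c=K^{-1}\mathbf k(Z,z)$ and $\beta=k(z,z)-\mathbf c^TK\mathbf c$. Then $Q(z)=\mathbf c^Tm$ and $\alpha=K^{-1}m$.

Admission appends $\mathbf c^Tm$ to $m$, and borders $\Sigma$ with the column $\Sigma\mathbf c$ and the corner $\mathbf c^T\Sigma\mathbf c+\beta$. With $\mathbf c$ recomputed for the current dictionary, the update is
$$m\leftarrow m+\frac{\delta_t\,\Sigma\mathbf c}{\lambda_t+\mathbf c^T\Sigma\mathbf c},\qquad\Sigma\leftarrow\Sigma-\frac{\Sigma\mathbf c\mathbf c^T\Sigma}{\lambda_t+\mathbf c^T\Sigma\mathbf c}.$$
Deletion drops one entry of $m$ and the matching row and column of $\Sigma$. The denominators are at least $\lambda$ for all $\Sigma\succeq0$, so continuity and homogeneity follow from these formulas. □

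## B Remaining Proofs

### B.1 Proof of Lemma 1

The squared distance from $\phi(x+h)$ to $U$ is at most $\|\phi(x+h)-\phi(x)\|_H^2\le h^2<\beta_{tol}$, so the dictionary does not change. By linearity assume $e(x)=1$, so that $\|e\|\le1/\theta$.

Consider $n$ self-transitions at a state $s$ with projected feature $\psi$, noise $\mu$ and initial variance $u=\langle\psi,P\psi\rangle>0$. By induction, the $i$th update adds $-(1-\gamma)e_{i-1}(s)P\psi/(\mu+iu)$ to the error. Hence
$$e_n=e-(1-R_n)\,e(s)\frac{P\psi}u,\qquad P_n=P-\frac{n\,P\psi\otimes P\psi}{\mu+nu},\tag{7}$$
where
$$R_n=\prod_{i=1}^n\Big(1-\frac{1-\gamma}{i+\mu/u}\Big).$$

*The stay at $x$.* Here $\mu=\lambda$ and $u=v\in[\theta,1]$. Taking logarithms shows that $R_n=aN^{\gamma-1}$ for $n\in\{N,N+1\}$, with $a$ between positive constants. By (7), the error is still $O(1)$ in norm and equals $aN^{\gamma-1}$ at $x$.

The transition to $x+h$ changes the error by $O(1/N)$, and acts on $P$ like one more self-transition. Call the result $(\tilde e,\tilde P)$. Because $\gamma>1/2$,
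$$\tilde e(x+h)=aN^{\gamma-1}+O(N^{-1/2})=aN^{\gamma-1}(1+o(1)).$$
Also, by (7),
$$\tilde P=\bar P+O(1/N),\qquad\tilde P\phi(x)=O(1/N),\qquad N\langle\phi(x),\tilde P\phi(x)\rangle=\lambda+o(1).$$

*The stay at $x+h$.* Now $\mu=\lambda+O(h^2)$ and $\psi=\phi(x)+h\xi_h$, with $\xi_h=\xi+O(h)$. Put $\kappa=\lambda+\langle\xi,g\rangle\in[\lambda,\lambda+1]$. Expanding gives
$$\tilde P\psi=hg+O(h^2),\qquad Nu=\kappa+o(1).$$
Comparing the logarithm of the product with an integral gives $R_N=(1+\kappa/\lambda)^{\gamma-1}+o(1)$, whose leading term is at most $2^{\gamma-1}<1$. Substituting in (7), and using $\|\tilde e\|=O(1)=o(N^{\gamma-1/2})$, gives both asserted formulas with
$$\chi=\frac a\kappa\Big(1-(1+\kappa/\lambda)^{\gamma-1}\Big).$$

*The exit.* At the last transition $P\psi=O(h)$. The error changes by $O(h)$ times its norm and $P$ changes by $O(h^2)$, so both formulas persist. All estimates depend only on $\gamma,\lambda,\theta$. □

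### B.2 Proof of Theorem 3(b)

Constants $C$ depend only on $\gamma,\lambda,D$. No deletion occurs, so we regard $P_t$ as an operator on the final span, equal to the identity on directions not yet admitted. Put $\ell_t=v_t/\lambda_t\le1/\lambda$ and $\epsilon_t=\ell_t+\ell_{t+1}$.

For any set $A$ of $n$ times,
$$\prod_{t\in A}(1+\ell_t)\le\det\Big(I+\sum_{t\in A}\psi_t\otimes\psi_t/\lambda_t\Big)\le(1+n/\lambda)^D,\tag{8}$$
because omitting the other updates can only increase the variances. Thus the $n$th largest $\ell_t$ is at most $C\log(n+1)/n$, and $\sum_t\epsilon_t^2\le C$.

Write $p_t=\langle Q_{t-1},\psi_t\rangle$ and $q_t=\langle Q_{t-1},\psi_{t+1}\rangle$, so that $y_t=r_t+\gamma q_t$ and $\delta_t=y_t-p_t$. The Cauchy–Schwarz inequality and (F1) give
$$p_t^2\le v_tV_{t-1},\qquad q_t^2\le C\epsilon_tV_{t-1},\qquad\delta_t^2\le C(1+\epsilon_tV_{t-1}),$$
$$|p_{t+1}-q_t|=|\delta_t\langle\psi_{t+1},P_t\psi_t\rangle|/\lambda_t\le C\epsilon_t|\delta_t|.$$
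In particular, $q_t^2\le p_{t+1}^2+C(1+\epsilon_t^2V_{t-1})$.

The increment (1) is at most $(2y_tp_t-p_t^2)/\lambda_t+C\ell_t\delta_t^2$. Also $2y_tp_t\le\gamma q_t^2+(\gamma+1/D)p_t^2+D$. Therefore
$$V_t-V_{t-1}\le\frac{\gamma p_{t+1}^2}\lambda+\Big(\gamma-1+\frac1D\Big)\frac{p_t^2}{\lambda_t}+C(1+\epsilon_t^2V_{t-1}).\tag{9}$$

Let $W_t=V_t-\gamma p_{t+1}^2/\lambda$ if $v_{t+1}\le\lambda/2$, and $W_t=V_t$ otherwise. Then $V_t/2\le W_t\le V_t$. Put $\rho=2\gamma-1+\beta_{tol}/\lambda+1/D$. We claim that
$$W_t\le(1+\rho\ell_t+C\epsilon_t^2)W_{t-1}+C.\tag{10}$$
If $v_t,v_{t+1}\le\lambda/2$, this follows from (9), together with $\lambda_t\le\lambda+\beta_{tol}$ and $p_t^2/\lambda_t\le\ell_t(1+C\ell_t)W_{t-1}$. Otherwise $\epsilon_t\ge\lambda/(2\lambda+2)$, and (10) follows from $V_t\le C(1+V_{t-1})$ after enlarging $C$.

The factor in (10) is at most $(1+\ell_t)^\rho\exp(C\epsilon_t^2)$. Iterating from $W_0=0$ and using (8) gives
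$$\|Q_T\|_H^2\le2W_T\le CT^{1+D\rho}=CT^{\,2+D(2\gamma-1+\beta_{tol}/\lambda)}.$$
The result follows from $|y_t|\le1+\|Q_{t-1}\|_H$. □
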